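\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Gn}[1]{\|#1\|_{\mathrm G}}
\newcommand{\HS}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lab}{lab}
\DeclareMathOperator{\vio}{vio}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\edit}{edit}

\title{Instance-Optimal Compression for Convex Empirical Risk Minimization via Fractional Color Refinement}
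\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Color refinement compresses convex empirical risk minimization (ERM) without loss, but it needs exact redundancy, which arbitrarily small noise destroys. We give a compression algorithm that needs no redundancy and is nearly optimal on every dataset. Let $\varepsilon_k$ be the least error with which any dataset with $k$ samples and $k$ features, synthetic or not, reproduces the optimal value of every bounded, Lipschitz, convex ERM problem on the input. Our algorithm returns a dataset with $O(k/\eta^2)$ samples and features and error at most $6\varepsilon_k+\eta$, together with one linear map that lifts the solutions of all these problems. Its running time is nearly linear in the input size and polynomial in $k$ and $1/\eta$. The proof rests on an exact formula for the worst-case gap between two datasets, in terms of approximate fractional isomorphisms. We also exhibit datasets that the algorithm compresses to constant size at any fixed accuracy, although color refinement keeps almost all samples even after the most favorable small perturbation.
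\end{abstract}

\section{Introduction}

A dataset is usually fitted many times, with different losses, penalties, and hyperparameters. It is therefore useful to replace it, once, by a small dataset on which all of these empirical risk minimization (ERM) problems have nearly the same answers.

Color refinement provides such a replacement with no error at all. It finds the coarsest equitable partition of the data matrix, and merging the colors preserves optimal solutions. Grohe et al.~\cite{grohe} proved this for linear programs and Mladenov et al.~\cite{mladenov} for convex quadratic programs. Zhu and Chen~\cite{zhu}, whose paper is our starting point, extended it to differentiable convex programs and to the standard convex ERM models.

Zhu and Chen identify dependence on redundancy as the main limitation of the method. Equitability is a system of exact equations, and a few altered entries can destroy it. Kayali and Suciu~\cite{kayali} relax these equations and bound the resulting error for linear programs. They show that finding an optimal relaxed coloring is NP-hard, and they compute colorings heuristically. A coarsest relaxed coloring need not even exist~\cite{kayali,boldi}. Other approaches give worst-case or model-specific guarantees. Weak regularity~\cite{frieze} compresses dense matrices to a size exponential in the inverse squared error. The theory of dataset distillation constructs small synthetic datasets for particular models, such as ridge and kernel ridge regression~\cite{izzo,maalouf,chenhuang}. None of these results says how to find a good compression whenever the given dataset has one.

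This paper solves that problem up to a constant factor and an additive $\eta$ in the error, and a factor $O(1/\eta^2)$ in the size. The algorithm competes with all datasets of size $k$, however they were constructed. Its approximation factor is independent of $k$ and of the dimensions of the input. We know of no earlier guarantee of this kind, even for inputs obtained by adding noise to an exactly compressible dataset.

The method replaces partitions by stochastic matrices that almost commute with the data. In the exact case these are Tinhofer's fractional automorphisms~\cite{tinhofer}, which Kersting et al.~\cite{kersting} computed by gradient methods. Their approximate form underlies B\"oker's tree distance~\cite{boker}. We use the squared Hilbert--Schmidt norm of such a matrix as a convex substitute for the number of colors, and we round the matrix directly to a small dataset. We never construct an approximately equitable partition, and we show that a small one may not exist.

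Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the comparison and compression theorems and presents the algorithm. Section~\ref{sec:ml} applies them to common models, to noisy data, and to sparse data. Section~\ref{sec:concl} concludes, and the appendices contain the full proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Weighted Matrices and Channels}

Every index set is finite and carries a positive probability vector, which defines inner products and $L^1$ and $L^2$ norms of functions on it. Matrices act coordinatewise on $\R^h$-valued functions. We write $|\cdot|$ for the Euclidean norm on $\R^h$, and call a function \emph{bounded} if its values lie in the unit ball.

Let $M$ have rows indexed by $(I,p)$ and columns by $(J,q)$. Its \emph{density} is the function $(i,j)\mapsto M_{ij}/q_j$, and its adjoint is $M^*_{ji}=p_iM_{ij}/q_j$. Let $\|M\|_1$ and $\HS{M}$ be the $L^1$ and $L^2$ norms of the density under $p\otimes q$. The second is the Hilbert--Schmidt norm of $M\colon L^2(q)\to L^2(p)$. We also use the Grothendieck norm
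\[
\Gn{M}=\sup_{u,w}\ip{u}{Mw}=\sup_w\sum_i p_i|(Mw)_i|,
\]
where $u$ and $w$ range over bounded functions in any dimension $h$. These norms are invariant under adjoints, and $\Gn M\le\min\{\|M\|_1,\|M\|_{\mathrm{op}}\}$. By Grothendieck's inequality (see~\cite{alon}),
\begin{equation}\label{eq:groth}
\Gn M\le 2\max\{\ip{u}{Mw}: u\in\{\pm1\}^I,\ w\in\{\pm1\}^J\}.
\end{equation}

Call $M$ \emph{normalized} if all absolute row sums of $M$ and of $M^*$ are at most $1$. Normalized matrices are closed under products and have operator norm at most $1$. Multiplying by one, on either side, does not increase $\Gn\cdot$ or $\|\cdot\|_1$. A \emph{channel} from $J$ to $I$ is a matrix $M\ge0$ with $M1=1$ and $M^*1=1$. Equivalently, $(p_iM_{ij})$ is a coupling of $p$ and $q$. Channels are normalized. For any $M\ge0$, put
\[
\vio(M)=\|M1-1\|_{L^1}+\|M^*1-1\|_{L^1}.
\]
The following repair procedure is due to Altschuler, Weed, and Rigollet~\cite{awr}.

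\begin{lemma}\label{lem:repair}
Every $M\ge0$ can be repaired, in time linear in its number of entries, to a channel $\bar M$ with $\|\bar M-M\|_1\le2\vio(M)$ and $\HS{\bar M}\le\HS M+1$.
\end{lemma}

\begin{proof}
Scale down the rows whose marginal exceeds $1$, and then the columns. The remaining row and column deficits $e,e'$ take values in $[0,1]$ and have a common mean $\theta$. If $\theta>0$, add the density $e_ie'_j/\theta$, whose $L^2$ norm is at most $1$. The mass removed is some $a\le\|(M1-1)_+\|_{L^1}+\|(M^*1-1)_+\|_{L^1}$. The total change is at most $a+\theta=2a+\ip{1}{1-M1}\le2\vio(M)$.
\end{proof}

\subsection{Instances and Tasks}

Fix a metric space of labels $(\mathcal Y,d)$ with $d\le1$. An \emph{instance} $\cX$ consists of samples $(I,p)$, features $(J,q)$, a matrix $X\in\R^{I\times J}$, sample labels $y\in\mathcal Y^I$, and feature labels $c\in\mathcal Y^J$. Feature labels encode costs that vary between coefficients, and are often constant. We write $n=|I|$ and $D=|J|$. The \emph{size} of $\cX$ is $\max\{n,D\}$. The instance is normalized if $X$ is, which can always be arranged by scaling $X$.

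\begin{definition}[Task]
A \emph{task} consists of an output dimension $h\ge1$, a nonempty compact convex subset $\Omega$ of the unit ball of $\R^h$, a loss $\ell\colon\R^h\times\mathcal Y\to\R$, and a regularizer $r\colon\Omega\times\mathcal Y\to\R$. Both functions are convex and continuous in the first argument, and
\[
|\ell(z,a)-\ell(z',a')|\le|z-z'|+d(a,a'),\qquad |r(v,a)-r(v,a')|\le d(a,a').
\]
The associated ERM problem is
\[
\opt(\cX)=\min_{w\in\Omega^J}F_\cX(w),\qquad F_\cX(w)=\sum_ip_i\,\ell((Xw)_i,y_i)+\sum_jq_j\,r(w_j,c_j).
\]
\end{definition}

The distance between two instances and the optimal compression error are
\[
\Delta(\cX,\cX')=\sup_{\text{tasks}}|\opt(\cX)-\opt(\cX')|,\qquad
\varepsilon_k(\cX)=\inf\{\Delta(\cX,\cX'):\cX'\text{ has size at most }k\}.
\]
The competitor $\cX'$ may have arbitrary entries, weights, and labels. It need not come with any way of lifting solutions.

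\subsection{Equitable Partitions}

For a partition $\cP$, give each color its total weight and let $\Pi_\cP$ be the $0/1$ membership matrix. Both $\Pi_\cP$ and $\Pi_\cP^*$ are channels, and $E_\cP=\Pi_\cP\Pi_\cP^*$ averages within colors. A \emph{quotient} of $\cX$ by a coloring $(\cP,\cQ)$ of its samples and features has matrix $\Pi_\cP^*X\Pi_\cQ$ and one label for each color. When labels are constant on a color, that label is used.

We call $(\cP,\cQ)$ \emph{equitable} for $\cX$ if $E_\cP X=XE_\cQ$ and labels are constant on colors. For uniform weights, the equation says that every block has constant row sums and constant column sums, and the quotient matrix is the reduced matrix of~\cite{grohe,zhu}.

\section{Instance-Optimal Compression}\label{sec:main}

\subsection{Comparison Theorem}

We first remove the supremum over tasks. For a nonnegative matrix $S$ with rows $(I',p',y')$ and columns $(I,p,y)$, let $\lab(S)=\sum_{i',i}p'_{i'}S_{i'i}\,d(y'_{i'},y_i)$, and similarly for features.

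\begin{definition}[Map and Defect]
A \emph{map} from $\cX$ to $\cX'$ is a pair of channels, $S$ from $I$ to $I'$ and $T$ from $J$ to $J'$. Its \emph{defect} is
\[
\df(S,T)=\Gn{SX-X'T}+\lab(S)+\lab(T).
\]
\end{definition}

The defect is convex in $(S,T)$. It is also subadditive under composition, because $\lab$ is subadditive by the triangle inequality and
\[
S_2S_1X-X''T_2T_1=S_2(S_1X-X'T_1)+(S_2X'-X''T_2)T_1.
\]

\begin{theorem}\label{thm:compare}
For every map $(S,T)$ from $\cX$ to $\cX'$, every task, and every $w\in\Omega^J$,
\begin{equation}\label{eq:transfer}
F_{\cX'}(Tw)\le F_\cX(w)+\df(S,T).
\end{equation}
Moreover,
\[
\sup_{\textup{tasks}}\big(\opt(\cX')-\opt(\cX)\big)=\min_{(S,T)}\df(S,T).
\]
\end{theorem}

An equitable partition gives maps $(\Pi_\cP^*,\Pi_\cQ^*)$ and $(\Pi_\cP,\Pi_\cQ)$ of defect zero, to and from the quotient. Thus \eqref{eq:transfer} recovers exact reduction. A related estimate for linear programs appears in~\cite{kayali}. The equality is a converse: \emph{every} dataset that reproduces the optimal values is related to the original by averaging. It is an analogue for data matrices of the randomization criterion of Blackwell and Le Cam~\cite{blackwell,lecam}, and the proof in Appendix~\ref{app:compare} uses the same minimax idea.

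\subsection{Compression Theorem}

Let $N=\mathrm{nnz}(X)+n+D$ be the input size. Running times count real arithmetic operations, random draws, and evaluations of $d$.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that takes a normalized instance $\cX$, an integer $k\ge1$, and $\eta\in(0,1)$, and runs in time $N\cdot\poly(k,1/\eta,\log N)$. It returns a normalized instance $\cX'$ of size $O(k/\eta^2)$ with uniform weights, and a channel $L$ from $J'$ to $J$. With probability at least $0.95$,
\[
\Delta(\cX,\cX')\le6\,\varepsilon_k(\cX)+\eta,
\]
and, simultaneously for all tasks and all $w'\in\Omega^{J'}$,
\[
F_\cX(Lw')-\opt(\cX)\le F_{\cX'}(w')-\opt(\cX')+8\,\varepsilon_k(\cX)+\eta .
\]
\end{theorem}

The algorithm is given neither $\varepsilon_k(\cX)$ nor any task. Exact optimization is NP-hard: if $X=0$ and $c$ is constant, Theorem~\ref{thm:compare} identifies $\varepsilon_k(\cX)$ with the metric $k$-median cost of the sample labels.

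The proof goes through the convex program
\begin{equation}\label{eq:relax}
\rho_k=\min\big\{\df(S,T):(S,T)\text{ is a map from }\cX\text{ to itself},\ \HS S^2+\HS T^2\le2k\big\}.
\end{equation}
It has four steps.
\begin{enumerate}
\item Mapping to a competitor and back gives channels of rank at most $k$, so $\rho_k\le2\varepsilon_k$.
\item Program~\eqref{eq:relax} has $n^2+D^2$ variables, but it can be solved implicitly in nearly linear time.
\item A solution $S$ need not be close to a channel that factors through a small set. Its square is: $S^2\approx B_1A_1$ and $T^2\approx B_2A_2$, with $O(k/\eta^2)$ sampled intermediate points.
\item The matrix $X'=A_1XB_2$ then admits maps of small defect to and from $X$.
\end{enumerate}
Appendix~\ref{app:main} gives the details. At some cost in error, one can also make the size independent of the accuracy, or obtain an ordinary coloring.

\begin{theorem}\label{thm:variants}
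Let $\cX$ be normalized, and suppose we are given $k$ and $\varepsilon\in(0,1/2]$ with $\varepsilon_k(\cX)\le\varepsilon$. In time $N\cdot\poly(k,1/\varepsilon,\log N)$ and with probability at least $0.9$, one can compute either of the following:
\begin{enumerate}
\item[(a)] an instance of size $O(k^2)$ at distance $O(\varepsilon\log(k/\varepsilon))$ from $\cX$;
\item[(b)] a quotient of $\cX$ with $O(k^2/\varepsilon^4)$ colors at distance $O(\varepsilon^{1/3})$ from $\cX$.
\end{enumerate}
Each comes with a lift as in Theorem~\ref{thm:main}, whose additive error has the same order.
\end{theorem}

This is proved in Appendix~\ref{app:variants}.

\subsection{Fractional Color Refinement}

Fix $\gamma\in(0,1)$. For a pair $x=(S,T)$ of nonnegative matrices on $I\times I$ and $J\times J$, define the defect by the same formula as before, and let
\[
\Phi(x)=\df(S,T)+\gamma^{-1}\big(\vio(S)+\vio(T)\big).
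\]
A \emph{test} $\tau$ consists of bounded functions $u,w$ and four sign vectors $\sigma^1,\dots,\sigma^4$. We have $\Phi=\max_\tau\Phi_\tau$, where
\begin{align*}
\Phi_\tau(x)={}&\ip u{(SX-XT)w}+\lab(S)+\lab(T)\\
&+\gamma^{-1}\big(\ip{\sigma^1}{S1-1}+\ip{\sigma^2}{S^*1-1}+\ip{\sigma^3}{T1-1}+\ip{\sigma^4}{T^*1-1}\big).
\end{align*}
The Hilbert--Schmidt gradient $g_\tau$ of this affine function has densities
\begin{equation}\label{eq:grad}
\begin{aligned}
(i,i')&\mapsto\ip{u_i}{(Xw)_{i'}}+d(y_i,y_{i'})+\gamma^{-1}(\sigma^1_i+\sigma^2_{i'}),\\
(j,j')&\mapsto-\ip{(X^*u)_j}{w_{j'}}+d(c_j,c_{j'})+\gamma^{-1}(\sigma^3_j+\sigma^4_{j'}).
\end{aligned}
\end{equation}
Color refinement permanently separates two indices as soon as one statistic distinguishes them. Algorithm~\ref{alg} instead makes a small change to their affinity. Below, $M[v]$ denotes the matrix formed by rows $v_1,\dots,v_m$ of $M$, each with weight $1/m$ and its original label.

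\begin{algorithm}[ht]
\caption{Fractional color refinement}\label{alg}
\begin{algorithmic}[1]
\STATE Set $R=\lceil k/\gamma^4\rceil$, $m=\lceil k/\gamma^2\rceil$, and $x_1=(0,0)$.
\FOR{$t=1,\dots,R$}
\STATE Find a test $\tau_t$ with $\Phi_{\tau_t}(x_t)\ge\Phi(x_t)-O(\gamma)$.
\STATE Let $x_{t+1}$ be the entrywise positive part of $x_t-\gamma^3g_{\tau_t}$, scaled down to norm $\sqrt{2k}$ if its norm is larger. An error of norm $\gamma^4/\sqrt k$ is allowed in the scaling.
\ENDFOR
\STATE Let $(S_0,T_0)=R^{-1}\sum_{t\le R}x_t$.
\STATE Draw $v_1,\dots,v_m\sim p$ independently. Repair $S_0[v]$ to $A_1$ and $S_0^*[v]$ to $B_1^*$.
\STATE Obtain $A_2,B_2$ from $T_0$ and $q$ in the same way.
\STATE Return $X'=A_1XB_2$, with the labels of the sampled indices, and $L=B_2A_2B_2$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:solve}
Let $\cX$ be normalized. Lines 1--6 can be implemented in time $N\cdot\poly(k,1/\gamma,\log N)$, after which any entry of $S_0$ or $T_0$ can be evaluated in time $\poly(k,1/\gamma,\log N)$. With probability at least $0.99$, the repairs $S,T$ of $S_0,T_0$ satisfy
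\[
\|S-S_0\|_1+\|T-T_0\|_1=O(\gamma),\qquad \HS S+\HS T=O(\sqrt k),\qquad \df(S,T)\le\rho_k+O(\gamma).
\]
\end{proposition}

The proof is in Appendix~\ref{app:solve}. Algorithm~\ref{alg} never forms $S$ and $T$, which serve only in its analysis.

\section{Applications in Machine Learning}\label{sec:ml}

\subsection{Regression, Classification, and Regularization}

On a normalized instance all predictions lie in the unit ball. A loss that meets our conditions on this ball extends to $\R^h$ as $\min_{|z'|\le1}(\ell(z',a)+|z-z'|)$. Theorem~\ref{thm:main} therefore covers the squared loss $(z-y)^2/4$ and the logistic loss $\log(1+e^z)-yz$ with $y\in[0,1]$. After division by $2$, it also covers the hinge and multiclass logistic losses, with the discrete metric on labels.

No Lipschitz condition is imposed on $r$ in its first argument. One compressed dataset thus serves all elastic-net penalties at once. Other bounds on the coefficients are handled by rescaling, which multiplies the errors by the scale of the loss. A bounded intercept can be absorbed into $\ell$ and is unchanged by the lift, since \eqref{eq:transfer} holds for each of its values.

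For a loss of the form $\psi(z)-\ip zy$, one may instead make the sample labels constant, take $c=X^*y$, and move the linear term into $r$, again up to a constant scale. For unweighted samples, our equitable partitions are then those computed by the regression algorithms of~\cite{zhu}, which may merge samples with different labels.

\subsection{Noisy Data}

For two instances on the same weighted index sets, put
\[
\edit(\cX,\cX_0)=\Gn{X-X_0}+\sum_ip_i\,d(y_i,y^0_i)+\sum_jq_j\,d(c_j,c^0_j).
\]

\begin{corollary}\label{cor:noise}
Let $\cX$ be normalized. Suppose $\edit(\cX,\cX_0)\le\varepsilon<1$ for some unknown $\cX_0$ that has an equitable partition with at most $k$ colors on each side. Then Theorem~\ref{thm:main} with $\eta=\varepsilon$ gives size $O(k/\varepsilon^2)$, value error at most $7\varepsilon$, and lifting error at most $9\varepsilon$.
\end{corollary}

\begin{proof}
The identity channels give $\Delta(\cX,\cX_0)\le\varepsilon$, and $\cX_0$ is at distance zero from its quotient. Hence $\varepsilon_k(\cX)\le\varepsilon$.
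\end{proof}

The perturbation may be adversarial. It may combine label errors, noise that is small in $\|\cdot\|_1$, and noise that is small in operator norm. The error does not grow with the number of rounds that color refinement needs on $\cX_0$.

\subsection{Beyond Equitable Partitions}

A dataset can have small $\varepsilon_k$ without being close to any exactly compressible dataset. In fact, sparse discrete data always have small $\varepsilon_k$. Start from the partitions by label, and let one \emph{round} of color refinement split every color according to its sums over the current colors of the other side. Bollen et al.~\cite{bollen} use finitely many rounds to compress graph neural networks of bounded depth. Applying that idea to a first-order method gives the following.

\begin{proposition}\label{prop:sparse}
A normalized instance with uniform weights is at distance at most $2/\sqrt R$ from its quotient after $2R+1$ rounds. In particular, suppose that every row and column has at most $s$ nonzero entries, and that entries and labels take at most $s$ values. Then $\varepsilon_k(\cX)\le\varepsilon$ for some $k$ depending only on $s$ and $\varepsilon$.
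\end{proposition}

\begin{theorem}\label{thm:sep}
There are a constant $C_0$ and normalized instances $\cX$ with binary labels and $n=D\to\infty$ such that:
\begin{enumerate}
\item[(a)] for every $\varepsilon>0$, Theorem~\ref{thm:main} compresses them with error $\varepsilon$ to a size independent of $n$;
\item[(b)] if $\edit(\cX,\cX_0)\le\delta$, every equitable partition of $\cX_0$ has at least $(1-C_0\delta)n$ sample colors.
\end{enumerate}
\end{theorem}

Both statements are proved in Appendix~\ref{app:ml}. They show that no method that denoises the data and then takes an equitable quotient can achieve the guarantee of Theorem~\ref{thm:main} with a perturbation of comparable size, whatever its running time.

\section{Conclusion}\label{sec:concl}

Up to constant factors and a modest increase in size, a single convex program determines how well a dataset can be compressed for all bounded Lipschitz convex ERM tasks. A fractional form of color refinement solves and rounds this program in nearly linear time, with no assumption of redundancy.

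The results have three limitations. The polynomial in the running time has high degree, and we report no experiments. The benchmark $\varepsilon_k$ requires the competitor to serve all tasks, including those with vector outputs, so a dataset built for one model may be smaller. Finally, the output is larger than $k$. It remains open whether size $O(k)$ and error $O(\varepsilon_k)$ can be achieved together in polynomial time.

\appendix

\section{Proof of the Comparison Theorem}\label{app:compare}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Since $\Omega$ is convex, $Tw\in\Omega^{J'}$. The Lipschitz conditions and Jensen's inequality give
\begin{align*}
\ell((X'Tw)_{i'},y'_{i'})&\le|((SX-X'T)w)_{i'}|+\sum_iS_{i'i}\big(\ell((Xw)_i,y_i)+d(y'_{i'},y_i)\big),\\
r((Tw)_{j'},c'_{j'})&\le\sum_jT_{j'j}\big(r(w_j,c_j)+d(c'_{j'},c_j)\big).
\end{align*}
Averaging with weights $p'$ and $q'$ proves \eqref{eq:transfer}.

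Let $\delta$ be the minimum defect. It remains to build a task with gap at least $\delta$. Consider the matrices $(\ip{u_{i'}}{w_j})$ arising from bounded $u,w$. They form a convex set, by taking direct sums, and a compact one, since dimension $|I'|+|J|$ suffices. By the minimax theorem there are bounded $u,w$, in some dimension $h$, such that
\[
\delta=\min_S\big(\lab(S)-\ip u{SXw}\big)+\min_T\big(\lab(T)+\ip u{X'Tw}\big).
\]
Put $z=Xw$ and $g=X'^*u$. The two minima are transportation problems, with costs $d(y'_{i'},y_i)-\ip{u_{i'}}{z_i}$ and $d(c'_{j'},c_j)+\ip{g_{j'}}{w_j}$. Let $\alpha\in\R^{I'}$ and $\beta\in\R^{J'}$ be optimal dual potentials, and define
\[
\ell(\zeta,a)=\max_{i'}\big(\alpha_{i'}+\ip{u_{i'}}\zeta-d(y'_{i'},a)\big),\qquad
r(v,a)=\max_{j'}\big(\beta_{j'}-\ip{g_{j'}}v-d(c'_{j'},a)\big).
\]
With $\Omega$ the unit ball, this is a task. By linear programming duality, the two minima equal $\ip\alpha1-\sum_ip_i\ell(z_i,y_i)$ and $\ip\beta1-\sum_jq_jr(w_j,c_j)$. Hence $\delta=\ip\alpha1+\ip\beta1-F_\cX(w)$.

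For any $w'$, choosing each index's own term in the maxima gives
\[
F_{\cX'}(w')\ge\ip\alpha1+\ip u{X'w'}+\ip\beta1-\ip g{w'}=\ip\alpha1+\ip\beta1 .
\]
Thus $\opt(\cX')\ge\delta+F_\cX(w)\ge\delta+\opt(\cX)$.
\end{proof}

\section{Proof of the Compression Theorem}\label{app:main}

\begin{lemma}\label{lem:relax}
$\rho_k\le2\varepsilon_k(\cX)$.
\end{lemma}

\begin{proof}
Let $\cX'$ have size at most $k$. Theorem~\ref{thm:compare} gives maps in both directions with defect at most $\Delta(\cX,\cX')$. Their composition maps $\cX$ to itself with defect at most $2\Delta(\cX,\cX')$. Each of its channels has rank at most $k$ and operator norm at most $1$, hence squared Hilbert--Schmidt norm at most $k$. Take the infimum over $\cX'$.
\end{proof}

Let $S$ be a channel from $I$ to itself. A \emph{$\theta$-factorization} for $S$ through a weighted labeled set $I'$ is a pair of channels, $A$ from $I$ to $I'$ and $B$ from $I'$ to $I$, such that
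\[
\Gn{BA-S^2}\le\theta,\qquad \max\{\lab(A),\lab(B)\}\le\lab(S)+\theta .
\]
The next lemma produces one by sampling the middle point of a two-step path, as in Wyner's soft covering argument~\cite{wyner}.

\begin{lemma}\label{lem:sample}
Let $S$ be a channel on $I$ with $\HS S^2\le K$, where $K\ge1$, and let $S_0\ge0$ satisfy $\|S_0-S\|_1\le\gamma$. Draw $v_1,\dots,v_m\sim p$ independently, and let $A$ and $B^*$ be the repairs of $S_0[v]$ and $S_0^*[v]$. Then $(A,B)$ is a $\theta$-factorization for $S$, for a random $\theta\ge0$ with $\E\theta=O(\gamma+\sqrt{K/m})$.
\end{lemma}

\begin{proof}
Let $s$ be the density of $S$. The rows of $S[v]$ sum to $1$. Its column marginal is $m^{-1}\sum_as(v_a,\cdot)$, which has mean $1$ and expected squared $L^2$ error at most $K/m$. So $\E\vio(S[v])\le\sqrt{K/m}$. Also $\E\|S_0[v]-S[v]\|_1\le\gamma$, and $\vio$ is $2$-Lipschitz for $\|\cdot\|_1$. The same holds for the adjoints. By Lemma~\ref{lem:repair},
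\[
\xi=\|A-S[v]\|_1+\|B^*-S^*[v]\|_1\quad\text{satisfies}\quad\E\xi\le10\gamma+4\sqrt{K/m}.
\]
Each of $\lab(S[v])$ and $\lab(S^*[v])$ is an average of $m$ independent $[0,1]$-valued variables with mean $\lab(S)$. Thus $\lab(A)$ and $\lab(B)$ have expected absolute deviation at most $\E\xi+m^{-1/2}$ from $\lab(S)$.

For sign vectors $u,f$, the functions $Af$, $B^*u$, $Sf$, and $S^*u$ are bounded. Therefore
\begin{equation}\label{eq:middle}
\Big|\ip u{BAf}-\frac1m\sum_a(S^*u)(v_a)\,(Sf)(v_a)\Big|\le\xi .
\end{equation}
The average in \eqref{eq:middle} has mean $\ip u{S^2f}$, and we bound its deviation uniformly in $u,f$. Let $\mathcal G$ consist of all functions $(S^*u+Sf)/2$. Each product $(S^*u)(Sf)$ is a difference of squares of two members of $\mathcal G$. Squaring is $2$-Lipschitz on $[-1,1]$, so symmetrization and the contraction principle~\cite[Theorem 4.12]{ledoux} give
\[
\E\sup_{g\in\mathcal G}\Big|\frac1m\sum_ag(v_a)^2-\E_pg^2\Big|\le8\,\E\sup_{g\in\mathcal G}\Big|\frac1m\sum_a\sigma_ag(v_a)\Big|,
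\]
where the $\sigma_a$ are independent uniform signs. Now
\[
\E\sup_f\Big|\frac1m\sum_a\sigma_a(Sf)(v_a)\Big|\le\E\Big\|\frac1m\sum_a\sigma_as(v_a,\cdot)\Big\|_{L^2}\le\sqrt{K/m},
\]
and likewise for $S^*$. Combining these bounds with \eqref{eq:groth} gives $\E\Gn{BA-S^2}\le2\E\xi+32\sqrt{K/m}$.
\end{proof}

We next turn factorizations into an instance. Regrouping the factors in this way is an approximate form of Williams's shift equivalence~\cite{williams}.

\begin{lemma}\label{lem:assemble}
Let $\cX$ be normalized, and let $(S,T)$ map $\cX$ to itself with defect $\kappa$. Let $(A_1,B_1)$ and $(A_2,B_2)$ be $\theta$-factorizations for $S$ and $T$, through $I'$ and $J'$. Then $X'=A_1XB_2$ defines a normalized instance $\cX'$ on $I',J'$. The maps
\[
(A_1B_1A_1,\;A_2)\colon\cX\to\cX',\qquad(B_1,\;B_2A_2B_2)\colon\cX'\to\cX
\]
each have defect at most $3\kappa+6\theta$, and their defects sum to at most $4\kappa+12\theta$.
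\end{lemma}

\begin{proof}
Put $\kappa_0=\Gn{SX-XT}$ and $M=B_1A_1X-XB_2A_2$. Since $\Gn{S^2X-XT^2}\le2\kappa_0$ and $X$ is normalized, $\Gn M\le2\kappa_0+2\theta$. We have
\[
A_1B_1A_1X-X'A_2=A_1M,\qquad B_1X'-XB_2A_2B_2=MB_2 .
\]
The two defects are therefore at most
\[
2\kappa_0+3\lab(S)+\lab(T)+6\theta\quad\text{and}\quad2\kappa_0+\lab(S)+3\lab(T)+6\theta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg} with $\gamma$ a small constant multiple of $\eta$. By Proposition~\ref{prop:solve} and Lemma~\ref{lem:relax}, with probability at least $0.99$ the map $(S,T)$ has defect at most $2\varepsilon_k+O(\gamma)$ and satisfies the hypotheses of Lemma~\ref{lem:sample} with $K=O(k)$ and error $O(\gamma)$. By that lemma and Markov's inequality, both factorizations have $\theta=O(\gamma)$, except with probability $0.04$.

Lemma~\ref{lem:assemble} gives maps to and from $\cX'$ with defects $\delta_1,\delta_2\le6\varepsilon_k+\eta$ and $\delta_1+\delta_2\le8\varepsilon_k+\eta$. By \eqref{eq:transfer}, for every task,
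\[
\opt(\cX')\le\opt(\cX)+\delta_1,\qquad F_\cX(Lw')\le F_{\cX'}(w')+\delta_2 .
\]
Both claims follow. Lines 7--9 use $O(m(n+D))$ entry evaluations and $O(m^2N+m^3)$ further operations.
\end{proof}

\section{Analysis of Fractional Color Refinement}\label{app:solve}

We first show how to approximate the Grothendieck norm using matrix-vector products. This is an application of the method of Arora and Kale~\cite{arora}. We include it because our matrix is available only in factored form.

\begin{lemma}\label{lem:sdp}
Let $M,M^+\in\R^{I\times J}$ satisfy $|M_{ij}|\le M^+_{ij}$ and $\|M^+\|_1\le Z$, where $Z\ge1$. Let $\gamma,\pi\in(0,1)$. For some $H=\poly(Z,1/\gamma,1/\pi,\log(n+D))$, using $H$ products of $M$, $M^+$, and their adjoints with vectors and $(n+D)H$ further operations, one can find bounded $u,w$ of dimension at most $H$ such that $\ip u{Mw}\ge\Gn M-O(\gamma)$ with probability at least $1-\pi$.
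\end{lemma}

\begin{proof}
Let $V=I\sqcup J$. The row and column sums of $(p_iM^+_{ij})$ add up to at most $2Z$. Choose a positive probability vector $\mu$ on $V$ such that the sum at each $v$ is at most $3Z\mu_v$. Define a symmetric matrix on $V$ by
\[
C_{ij}=C_{ji}=\frac{p_iM_{ij}}{3Z\sqrt{\mu_i\mu_j}}\qquad(i\in I,\ j\in J),
\]
with all other entries zero. In this proof $\R^V$ has the unweighted inner product. The Schur test with the vector $\sqrt\mu$ gives $\|C\|\le1$. Scaling the unit vectors $u_i,w_j$ by $\sqrt{\mu_i},\sqrt{\mu_j}$ shows that
\[
s^*:=\max\{\tr(CP):P\succeq0,\ P_{vv}=\mu_v\}=\frac2{3Z}\Gn M\ge0 .
\]
Let $P^*$ attain the maximum and put $\beta=\gamma/Z$. It suffices to solve this program to within $O(\beta)$.

Set $\alpha=\beta^5/8$ and $R'=\lceil16\beta^{-6}\ln|V|\rceil$. For $t=1,\dots,R'$, let $P_t$ be $\exp(\alpha\sum_{b<t}H_b)$ divided by its trace. We compute, as described below, a factored matrix $\hat P_t\succeq0$ with
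\begin{equation}\label{eq:sketch}
|\tr C(\hat P_t-P_t)|\le\beta,\qquad\sum_v|(\hat P_t-P_t)_{vv}|\le\beta^3 .
\end{equation}
Let $\sigma_t$ be the sign vector of $\mathrm{diag}(\hat P_t)-\mu$, and put $H_t=C-\beta^{-2}\mathrm{diag}(\sigma_t)$. Then $\|H_t\|\le W=2\beta^{-2}$ and $\alpha W\le1$. The matrix multiplicative weights bound~\cite{arora} states that
\[
\frac1{R'}\sum_t\tr H_t(P^*-P_t)\le\frac{\ln|V|}{\alpha R'}+\alpha W^2\le\beta .
\]
Write $e_t=\sum_v|(\hat P_t)_{vv}-\mu_v|$. Together with \eqref{eq:sketch}, the bound shows that some $t$ satisfies
\[
\tr(C\hat P_t)-\beta^{-2}e_t\ge s^*-3\beta .
\]
Choose $t$ maximizing the left side. Since $\tr(C\hat P_t)\le1+\beta$ and $s^*\ge0$, we get $e_t\le5\beta^2$. Rescale the $v$th Gram vector of $\hat P_t$ to length $\sqrt{\mu_v}$, choosing any direction if it is zero. This changes the Gram factor by at most $\sqrt{e_t}$ in Frobenius norm, and hence the objective by $O(\beta)$. The result is feasible and has value at least $s^*-O(\beta)$.

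To achieve \eqref{eq:sketch}, let $\Gamma$ be a fresh $|V|\times h$ matrix of independent signs, and let $P'=P_t^{1/2}\Gamma\Gamma^\top P_t^{1/2}/h$. For a random sign vector $g$ and symmetric $B$, the variance of $g^\top Bg$ is at most $2\|B\|_F^2$. So for $P'$ both errors in \eqref{eq:sketch} have expectation at most $\sqrt{2/h}$. The second error also bounds $|\tr P'-1|$. By Markov's inequality, a polynomial $h$ makes $P'/\tr P'$ satisfy \eqref{eq:sketch} with a factor $2$ to spare, except with probability $\pi/R'$.

A Gram factor of $P'/\tr P'$ is $\exp(\frac\alpha2\sum_{b<t}H_b)\Gamma$ divided by its Frobenius norm. The exponent has norm at most $\alpha R'W=\poly(\log|V|/\beta)$. A Taylor polynomial of degree $\poly(\log|V|/\beta)$ therefore computes this factor to Frobenius error $\beta^3/10$, which suffices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:solve}]
\emph{Convergence.} Let $x^*$ solve \eqref{eq:relax}, so that $\Phi(x^*)=\rho_k$. Taking the positive part and then scaling exactly is the orthogonal projection onto $\{x\ge0:\|x\|^2\le2k\}$. The densities \eqref{eq:grad} are at most $4/\gamma$ in absolute value, so $\|g_\tau\|^2\le32/\gamma^2$. Including the allowed scaling error,
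\[
\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-2\gamma^3\ip{g_{\tau_t}}{x_t-x^*}+O(\gamma^4).
\]
Moreover,
\[
\ip{g_{\tau_t}}{x_t-x^*}=\Phi_{\tau_t}(x_t)-\Phi_{\tau_t}(x^*)\ge\Phi(x_t)-\rho_k-O(\gamma).
\]
Summing over $t$ and using convexity,
\[
\Phi(S_0,T_0)\le\rho_k+\frac{k}{\gamma^3R}+O(\gamma)=\rho_k+O(\gamma).
\]
Every map from $\cX$ to itself has defect at most $4$, so $\rho_k\le4$ and $\vio(S_0)+\vio(T_0)=O(\gamma)$. Also $\|(S_0,T_0)\|\le\sqrt{2k}+1$. The defect is $2$-Lipschitz in each matrix for $\|\cdot\|_1$. Lemma~\ref{lem:repair} now gives all three bounds.

\emph{Representation.} For each round, store the test, the functions $Xw$ and $X^*u$, and the scaling factor. Any density value of any iterate, or of their average, is obtained by replaying the scalar recursion with \eqref{eq:grad}. This takes time $O(Rh)$, where $h$ bounds the dimensions of the tests. Each step raises a density value by at most $4\gamma^2$, so all values lie in $[0,\Lambda]$ with $\Lambda=8k/\gamma^2$.

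\emph{Scaling.} The squared norm needed in line 4 is a sum of two expectations of variables in $[0,\Lambda^2]$. The scaling factor is a $1$-Lipschitz function of it. By Hoeffding's inequality, $\poly(k/\gamma)$ random entries give the required accuracy, except with probability $1/(400R)$.

\emph{Tests.} Write $x_t=(S_t,T_t)$, and let $s$ be the density of $S_t$. Draw $m'$ independent pairs from $p\otimes p$. Define the sparse matrix $\hat S$ by letting $p_i\hat S_{ii'}$ be $s(i,i')$ times the fraction of draws equal to $(i,i')$. For fixed sign vectors $u,f$, the quantity $\ip u{\hat Sf}$ is an average of $m'$ independent variables in $[-\Lambda,\Lambda]$ with mean $\ip u{S_tf}$. Apply Hoeffding's inequality, a union bound over the $4^n$ pairs of sign vectors, and \eqref{eq:groth}. With $m'=n\poly(k/\gamma)$ we obtain $\Gn{\hat S-S_t}\le\gamma^2$, except with probability $1/(400R)$. Construct $\hat T$ in the same way.

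The label terms of $\Phi_\tau$ do not depend on $\tau$. Replacing $(S_t,T_t)$ by $(\hat S,\hat T)$ changes the other terms by $O(\gamma)$, uniformly in $\tau$. It therefore suffices to maximize those terms at $(\hat S,\hat T)$. Take $\sigma^1,\dots,\sigma^4$ to be the signs of the marginal errors. Obtain $u,w$ from Lemma~\ref{lem:sdp} with
\[
M=\hat SX-X\hat T,\qquad M^+=\hat S|X|+|X|\hat T,\qquad Z=2\Lambda,\qquad\pi=\frac1{400R},
\]
where $|X|$ is the entrywise absolute value. Each matrix-vector product costs $N\poly(k/\gamma)$. Adding the costs and the failure probabilities over the $R$ rounds completes the proof.
\end{proof}

\section{Smaller Instances and Ordinary Colorings}\label{app:variants}

\begin{lemma}\label{lem:cara}
Let $S$ be a channel on $I$ with $\HS S^2\le K$, where $K\ge1$ is an integer. Let $a\ge2$ be an integer with $\theta=4\sqrt K\,2^{-a}\le1$. Then an $O(\theta)$-factorization for $U=S^a$ through a set of size $O(K^2)$ can be computed in time $\poly(n,K,a)$.
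\end{lemma}

\begin{proof}
Let $s_1\ge s_2\ge\cdots$ denote singular values. Horn's inequality $\prod_{b\le t}s_b(MM')\le\prod_{b\le t}s_b(M)s_b(M')$~\cite[Theorem 3.3.4]{horn} and the AM--GM inequality give
\[
s_t(U)^t\le\prod_{b\le t}s_b(S)^a\le(K/t)^{at/2}.
\]
Hence $\sum_{t>4K}s_t(U)^2\le\sum_{t>4K}(K/t)^a\le4K\,4^{-a}=\theta^2/4$. An approximate singular value decomposition thus yields $U=U_0+U_1$ with $\operatorname{rank}U_0\le4K$ and $\HS{U_1}\le\theta$.

For a probability vector $\omega$ on $I$, let $M[\omega]$ consist of the rows of $M$ in the support of $\omega$, weighted by $\omega$ and keeping their labels. The following objects depend linearly on $\omega$:
\begin{itemize}
\item the bilinear form $(u,f)\mapsto\sum_v\omega_v(U_0^*u)_v(U_0f)_v$;
\item the linear forms $f\mapsto\sum_v\omega_v(U_0f)_v$ and $u\mapsto\sum_v\omega_v(U_0^*u)_v$;
\item the numbers $\HS{U_1[\omega]}^2$, $\HS{U_1^*[\omega]}^2$, $\lab(U[\omega])$, and $\lab(U^*[\omega])$.
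\end{itemize}
Together they lie in a space of dimension at most $16K^2+8K+4$. Carath\'eodory's elimination procedure gives $\omega$ with support of size $O(K^2)$ at which they take the same values as at $p$.

For sign vectors $u,f$, the functions $Uf$ and $U^*u$ are bounded. The functions $U_1f$ and $U_1^*u$ have $L^2$ norm at most $\theta$ under both $p$ and $\omega$. It follows that the means of $Uf$, of $U^*u$, and of $(U^*u)(Uf)$ change by $O(\theta)$ when $p$ is replaced by $\omega$. The first two statements say that $\vio(U[\omega])$ and $\vio(U^*[\omega])$ are $O(\theta)$. Repair these matrices to $A$ and $B^*$. This changes their label costs by $O(\theta)$. The third statement, the argument for \eqref{eq:middle}, and \eqref{eq:groth} give $\Gn{BA-U^2}=O(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variants}]
Apply Theorem~\ref{thm:main} with $\eta=\varepsilon$. Its proof gives a normalized $\cX'$ of size $m=O(k/\varepsilon^2)$, and explicit maps $(S_1,T_1)\colon\cX\to\cX'$ and $(S_2,T_2)\colon\cX'\to\cX$ of defect $O(\varepsilon)$. In each part we construct maps of the stated defect to and from the final instance. The claims about distance and lifting then follow from \eqref{eq:transfer}.

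(a) The triangle inequality gives $\varepsilon_k(\cX')=O(\varepsilon)$. Apply Proposition~\ref{prop:solve} to $\cX'$ with $\gamma=\varepsilon$. Since $\cX'$ is small, we can write down the resulting map $(S,T)$. It has defect $O(\varepsilon)$ and squared Hilbert--Schmidt norms $O(k)$. Take $a=O(\log(k/\varepsilon))$ large enough that $\theta\le\varepsilon$ in Lemma~\ref{lem:cara}. By subadditivity, $(S^a,T^a)$ has defect $O(a\varepsilon)$. Lemmas~\ref{lem:cara} and~\ref{lem:assemble} give an instance of size $O(k^2)$ with maps of defect $O(a\varepsilon)$ to and from $\cX'$. Compose them with $(S_1,T_1)$ and $(S_2,T_2)$.

(b) Put $S=S_2S_1$, $T=T_2T_1$, and $a=\lceil\varepsilon^{-2/3}\rceil$. Let $\tilde S=a^{-1}\sum_{t=1}^aS^t$ and $\tilde T=a^{-1}\sum_{t=1}^aT^t$. By subadditivity and convexity, $\df(\tilde S,\tilde T)=O(a\varepsilon)$. For a row-stochastic $Z\in\R^{J\times J'}$, define
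\[
Q_Z(f)=\sum_{j,b}q_jZ_{jb}\,|f_j-(T_1f)_b|^2 .
\]
Let $f=\tilde Tw$ with $w$ bounded. Then $f$ is bounded, its coordinates lie in the range of $T_2$, and $|f-Tf|\le2/a$ pointwise. Hence
\[
Q_{T_2}(f)=\|f\|^2+\|T_1f\|^2-2\ip f{Tf}\le2\ip f{f-Tf}\le4/a .
\]

Starting from $Z=T_2$, we modify $Z$ while preserving $\lab(Z)$ and the restriction of $Q_Z$ to the range of $T_2$. These are at most $m^2+1$ linear equations. Any $m^2+2$ nonintegral rows admit a nonzero perturbation of their positive entries that preserves these equations and the row sums. Follow it until an entry vanishes. After at most $mD$ moves, each of cost $\poly(m)$, at most $m^2+1$ rows are nonintegral.

Give each integral row the color $b$ that it selects, with label $c'_b$, and make the other rows singletons. The resulting coloring $\cQ$ has $O(m^2)$ colors and $\lab(\Pi_\cQ)\le\lab(T_2)=O(\varepsilon)$. Since means minimize squared error, $\|f-E_\cQ f\|^2\le Q_Z(f)\le4/a$. Thus $\Gn{\tilde T-E_\cQ\tilde T}\le2/\sqrt a$. The same construction for $S^*=S_1^*S_2^*$ gives $\cP$ with $\lab(\Pi_\cP)=O(\varepsilon)$ and $\Gn{\tilde S-\tilde SE_\cP}\le2/\sqrt a$.

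Use the map $(\Pi_\cP^*\tilde S,\Pi_\cQ^*\tilde T)$ to the quotient and the map $(\tilde S\Pi_\cP,\tilde T\Pi_\cQ)$ back. Their matrix errors are
\[
\Pi_\cP^*(\tilde SX-XE_\cQ\tilde T)\qquad\text{and}\qquad(\tilde SE_\cP X-X\tilde T)\Pi_\cQ .
\]
Both defects are therefore $O(a\varepsilon+a^{-1/2})=O(\varepsilon^{1/3})$. All products are evaluated through the factors of inner dimension $m$, which gives the stated running time.
\end{proof}

\section{Proofs for Section~\ref{sec:ml}}\label{app:ml}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Fix a task and a selection $\ell'(z,a)$ of subgradients in $z$. Run the proximal subgradient method from $w^0=0$:
\[
u^t_i=\ell'((Xw^t)_i,y_i),\qquad
w^{t+1}_j=\operatorname*{arg\,min}_{v\in\Omega}\ \ip{(X^*u^t)_j}v+r(v,c_j)+\sqrt R\,|v-w_j^t|^2 .
\]
The loss term of $F_\cX$ is convex and $1$-Lipschitz on $L^2(q)$, with subgradient $X^*u^t$ at $w^t$. Let $w^*$ be optimal, and put $\delta_t=\|w^{t+1}-w^t\|$. Strong convexity of the update gives
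\[
F_\cX(w^{t+1})-\opt(\cX)\le\sqrt R\big(\|w^t-w^*\|^2-\|w^{t+1}-w^*\|^2\big)+2\delta_t-\sqrt R\,\delta_t^2 .
\]
The last two terms sum to at most $1/\sqrt R$. Since $\|w^*\|\le1$, telescoping shows that $\nu=\min_{1\le t\le R}F_\cX(w^t)$ satisfies $\opt(\cX)\in[\nu-2/\sqrt R,\nu]$.

Let $(\cP_t,\cQ_t)$ be the coloring after $t$ rounds. The matrix $X$ sends $\cQ_t$-constant functions to $\cP_{t+1}$-constant functions, and $X^*$ sends $\cP_t$-constant functions to $\cQ_{t+1}$-constant functions. By induction, $w^t$ is $\cQ_{2t}$-constant, $Xw^t$ and $u^t$ are $\cP_{2t+1}$-constant, and $X^*u^t$ is $\cQ_{2t+2}$-constant. On the quotient after $2R+1$ rounds, the method therefore produces the same first $R$ iterates and the same objective values. The quotient is normalized, so its optimum lies in the same interval.

For the last statement, the new color of an index is determined by its old color and a multiset of at most $s$ pairs, each consisting of an entry and a color. So the number of colors after $2R+1$ rounds is bounded in terms of $R$ and $s$.
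\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $\Gamma$ be $\mathrm{SL}_2$ over a large prime field, and let $n=|\Gamma|$. Let $g_1=e$, and let $g_2,g_3$ be the two elementary matrices with off-diagonal entry $1$. The corresponding Cayley graphs are expanders~\cite{lubotzky}. Equivalently, there is an absolute constant $C_1$ such that every $\phi\colon\Gamma\to\R$ satisfies
\begin{equation}\label{eq:poincare}
\E_i|\phi(i)-\E\phi|\le C_1\sum_a\E_i|\phi(i)-\phi(g_ai)| .
\end{equation}
Take $I=J=\Gamma$ with uniform weights. Put $X_{i,g_ai}=2^{-a}$ for $a=1,2,3$, and let all other entries be zero. Feature labels are constant. Choose $y\in\{0,1\}^\Gamma$ so that
\begin{equation}\label{eq:labels}
\Pr_i[y_i\ne y_{ig}]\ge1/4\qquad\text{for every }g\ne e .
\end{equation}
By the bounded differences inequality, random labels fail this with probability at most $n\exp(-n/32)$. The instance is normalized, and (a) follows from Proposition~\ref{prop:sparse} and Theorem~\ref{thm:main}.

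For (b), let $(\cP,\cQ)$ be equitable for $\cX_0$, and write $E=E_\cP$ and $E'=E_\cQ$. Equitability gives $(\mathrm{Id}-E)X_0E'=0$ and $EX_0(\mathrm{Id}-E')=0$. Hence
\begin{equation}\label{eq:approx}
\Gn{(\mathrm{Id}-E)XE'}\le2\delta,\qquad\Gn{EX(\mathrm{Id}-E')}\le2\delta .
\end{equation}
Draw $i$ uniformly, and draw $i'$ uniformly from its color. Let $w$ assign an independent uniform sign to each color of $\cQ$. By \eqref{eq:approx}, $\E|(Xw)_i-(Xw)_{i'}|\le4\delta$. The eight sums $\sum_a\pm2^{-a}$ are at least $1/4$ apart. Thus, for each $a$, the features $g_ai$ and $g_ai'$ have different colors with probability at most $32\delta$. The second inequality in \eqref{eq:approx} gives the corresponding statement from features to samples, with $g_a^{-1}$ in place of $g_a$.

The uniform distributions on two sets $U,U'$ have $\ell_1$ distance at most $2|U\setminus U'|/|U|+2|U'\setminus U|/|U'|$. Apply this to the color of $i$ and to $g_a^{-1}$ times the color of $g_ai$. We obtain $\E_i\sum_{i'}|E_{ii'}-E'_{g_ai,g_ai'}|\le128\delta$. Combining this with the case $g_1=e$ gives
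\[
\E_i\sum_{i'}|E_{ii'}-E_{g_ai,g_ai'}|\le256\delta .
\]
For $g\in\Gamma$, define $\phi_g(i)=E_{i,ig}$. The last display reads $\sum_g\E_i|\phi_g(i)-\phi_g(g_ai)|\le256\delta$. So \eqref{eq:poincare} yields $\sum_g\E_i|\phi_g(i)-\E\phi_g|=O(\delta)$.

Since $y^0$ is constant on colors, $\Pr[y_i\ne y_{i'}]\le2\delta$. Using \eqref{eq:labels},
\[
2\delta\ge\sum_g\E_i\big[\phi_g(i)\,1\{y_i\ne y_{ig}\}\big]\ge\frac14\sum_{g\ne e}\E\phi_g-O(\delta).
\]
Finally, $\sum_g\E\phi_g=1$ and $\E\phi_e=|\cP|/n$. Therefore $|\cP|\ge(1-O(\delta))n$.
\end{proof}

\end{document}
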